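\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\ghat}{\widehat{\gamma}}
\newcommand{\Vrel}{V_{\mathrm{rel}}}
\newcommand{\ess}{\mathfrak{s}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Sharp moment bounds for the Frankenfilter\\ with no mixing assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frankenfilter of Sherlock, Golightly and Lee estimates the likelihood of a hidden Markov model by simulating, in each inter-observation interval, until a total success $\ess$ is reached, with between $m_-$ and $m_+$ simulations. Its estimator is known to be unbiased. We extend this identity to an inequality for every integer moment below $\ess$, valid for every data set, for general weights and for all $m_-$ and $m_+$. Averaged over data from the model, the inequality requires no mixing, no stationarity and no lower bound on any probability. For example, if each of $T$ exact, partial observations is compatible with at most $K$ states and $m_+=\infty$, the mean relative second moment is at most $\{1+1/(\ess-2)\}\{1+K/(\ess-2)\}^{T-1}$, and this is exactly the worst case. The bounds on higher moments have lognormal form and are asymptotically attained. A finite $m_+$ adds one explicit term, and mis-specification costs only a likelihood ratio. The advice to target $T$ successes for full observations thus has a rigorous extension to partial and noisy ones: target $KT$.
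\end{abstract}

\section{Introduction}
\label{sec.intro}

Let $X_0,X_1,\dots$ be a Markov chain on a general state space, with initial law $p_0$ and transition kernel $p(\cdot|x)$. At times $t=1,\dots,T$ we observe $y_t$, which has conditional density $f(y_t|x_t)$ with respect to a $\sigma$-finite measure $\md y$. The likelihood is
\[
P(y_{1:T})=\int p_0(\md x_0)\prod_{t=1}^T p(\md x_t|x_{t-1})f(y_t|x_t)=\prod_{t=1}^Tp_t,
\qquad p_t:=P(y_t|y_{1:t-1}).
\]
Pseudo-marginal Metropolis--Hastings (PMMH) replaces it with a non-negative estimator, $\Phat$. Unbiasedness makes the algorithm valid, but its efficiency depends on the relative moments
\[
\cM_r(y_{1:T}):=\frac{\E[\Phat^{\,r}]}{P(y_{1:T})^r},
\]
and in particular on the relative variance, $\Vrel:=\cM_2-1$ (Sherlock, 2024).

Sherlock, Golightly and Lee (2026), henceforth SGL, introduce the Frankenfilter. In each interval it runs trials until their total success reaches a threshold, $\ess$, while keeping the number of trials between $m_-$ and $m_+$. The main result of SGL, their Theorem 1, is that $\cM_1=1$. We bound $\cM_r$ for every integer $r<\ess$.

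\textbf{Notation and simplification}. $\E$ averages over the filter with the data fixed, and $\E_Y$ averages over data $Y=Y_{1:T}$ with density $P$. We write $\mu(\varphi)=\int\varphi\,\md\mu$, $(n)_k=n(n-1)\cdots(n-k+1)$, and
\[
Q_t\varphi(x)=\int p(\md x'|x)f(y_t|x')\varphi(x'),\qquad
h_{t,u}(x)=Q_{t+1}\cdots Q_u1(x)=P(y_{t+1:u}|X_t=x),
\]
with $h_{t,t}=1$. All functions are jointly measurable in their arguments and the data, $0\cdot\infty=0$, and terms divided by $m_+$ are omitted when $m_+=\infty$. Time homogeneity only shortens the notation.

\subsection{Earlier variance bounds and what they assume}

Unbiasedness is well understood. For filters that stop after a given number of successes, see Amrein and K\"unsch (2011), Del Moral et al.\ (2015) and Kudlicka et al.\ (2020); for general resampling schemes, see Finke et al.\ (2026). Less is known about the variance.

The alive particle filter is the case of binary weights with $m_-=0$ and $m_+=\infty$. Under a strong mixing condition, Del Moral et al.\ (2015) bound its relative variance by a multiple of $\ess^{-1}\sum_t1/p_t$, once $\ess$ exceeds a multiple of $\sum_t1/p_t$. This is least informative when the observations are improbable, which is when the filter is most useful. For exact, partial observations, Theorem 2 of SGL gives
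\begin{equation}
\label{eqn.SGL}
\Vrel\le\exp\Big(\frac{T}{\ess-2}\Big)\frac{\E\big[\prod_{t=1}^T\Pbar_t^2\big]}{P(y_{1:T})^2}-1,
\end{equation}
where $\Pbar_t$ is the success probability of a time-$t$ trial given the current pool of particles. The ratio in \eqref{eqn.SGL} is itself an expectation over the algorithm, and SGL analyse it only approximately. With general weights or finite $m_+$, their bounds concern a single interval, and hence full, exact observations.

For a fixed number of particles, bounds that are linear in $T$ are available under mixing conditions (C\'erou et al., 2011) or drift conditions (Whiteley, 2013). Golowich et al.\ (2026, Appendix C.3) show that bounded $\chi^2$ divergences alone do not control the variance. The closest precedent for our treatment of random data is Lindsten et al.\ (2015). They bound the minorisation constant of particle Gibbs through suprema of predictive likelihoods (see also Andrieu et al., 2018) and take fractional moments over the data. For stationary models with positive densities that satisfy their moment condition, they find that $T^{1/\gamma}$ particles suffice for some $\gamma<1$.

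\subsection{Our contribution and the structure of this article}

We prove the following for the Frankenfilter itself, with its random and capped number of trials.
\begin{itemize}
\item For every data set, $\E[\Phat^{\,r}]\le\cZ(0)\cZ(1)\cdots\cZ(r-1)$, where $\cZ$ is an explicit polynomial with $\cZ(0)=P(y_{1:T})$. For $r=1$ this is an equality and is Theorem 1 of SGL.
\item The integral of $\cZ$ over the data is bounded by a simple product. This controls the moments with $\ess$ proportional to $T$, even if the hidden chain never forgets its initial state, and it bounds the mean of the ratio in \eqref{eqn.SGL}.
\item For exact, partial observations and $m_+=\infty$, the resulting bound is the exact worst case when $r=2$, and is asymptotically the worst case for every $r$.
\end{itemize}
Section \ref{sec.moments} gives the moment inequality. Section \ref{sec.tune} turns it into tuning advice and establishes sharpness. Section \ref{sec.examples} evaluates the constants for noisy observations, and Section \ref{sec.discussion} discusses limitations.

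\section{Moments of the Frankenfilter}
\label{sec.moments}

We first treat one interval, with the proof in the main text because it explains the form of the general bound.

\subsection{A single interval}

Fix integers $0\le m_-\le m_+$, where $m_+\ge1$ may be infinite. Let $\xi^1,\xi^2,\dots$ be independent trials with law $\eta$ and successes $S^i=s(\xi^i)\in[0,1]$; any bounded measure of success can be rescaled to this range. The number of trials that the Frankenfilter retains ($m_{\mathrm{use}}$ in Algorithm 4 of SGL) is
\begin{equation}
\label{eqn.N}
N=\max\{m_-,\min(\tau-1,m_+)\},\qquad \tau=\min\{m:S^1+\dots+S^m\ge\ess\}.
\end{equation}
For a function $g$, write $\overline g=N^{-1}\sum_{i=1}^Ng(\xi^i)$.

\begin{proposition}
\label{prop.one}
Let $r$ be an integer with $1\le r<\ess$, and suppose that $m_+<\infty$ or $\eta(s)>0$. Let $g_0,\dots,g_{r-1}$ be non-negative functions, with $g_j\le b_j$ for constants $b_1,\dots,b_{r-1}$. Then
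\[
\E\Big[\prod_{j=0}^{r-1}\overline g_j\Big]\le\eta(g_0)\prod_{j=1}^{r-1}\{\eta(g_j)+jb_j\epsilon\},
\qquad \epsilon:=\frac{\eta(s)}{\ess-r}+\frac1{m_+},
\]
with equality when $r=1$.
\end{proposition}

\textbf{Proof}: The assumptions give $1\le N<\infty$ almost surely. For $m_-\le m\le m_+$, the event $\{N=m\}$ is
\[
\{S^1+\dots+S^m<\ess\le S^1+\dots+S^{m+1}\},
\]
with the first inequality removed if $m=m_-$ and the second removed if $m=m_+$. It is therefore invariant under permutations of $\xi^1,\dots,\xi^m$. This is the exchangeability used by Pathak (1976) and SGL. It gives $\E[\overline g_0]=\E[g_0(\xi^1)]$, which is the case $r=1$.

In general, expand the product and group the $r$-tuples of trial indices according to which entries are equal. A pattern of ties is a partition of $\{0,\dots,r-1\}$ into blocks $B_1,\dots,B_k$, and $(N)_k\le N^k$ tuples have this pattern. By exchangeability, their total contribution is at most
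\begin{equation}
\label{eqn.pattern}
\E\Big[N^{-d}\prod_{l=1}^k g_{B_l}(\xi^l)\Big],\qquad d:=r-k,\quad g_B:=\prod_{j\in B}g_j.
\end{equation}
We claim that \eqref{eqn.pattern} is at most $\epsilon^d\prod_l\eta(g_{B_l})$. This is clear if $d=0$.

For $d\ge1$, let $N'$ be the largest $m$ with $S^{k+1}+\dots+S^{k+m}<\ess-k$, possibly infinite. Then $N'$ is independent of $\xi^{1:k}$, and $N'\ge d$ because $d<\ess-k$. Since $S^1+\dots+S^k\le k$, we have $N\ge\min(N',m_+)$, so
\[
N^{-d}\le (N')^{-d}+m_+^{-d}.
\]
On $\{N'=m\}$, the total $\Sigma=S^{k+1}+\dots+S^{k+m}$ is at least $\ess-k-1$. Each success is at most $1$, so summing over one index at a time gives
\[
\sum_{\substack{i_1,\dots,i_d\le m\\ \text{distinct}}}S^{k+i_1}\cdots S^{k+i_d}\ge\Sigma(\Sigma-1)\cdots(\Sigma-d+1)\ge(\ess-r)^d.
\]
The sum has at most $m^d$ terms, and by exchangeability they have a common expectation on $\{N'=m\}$. Hence
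\[
\E\big[S^{k+1}\cdots S^{k+d}\,1(N'=m)\big]\ge(\ess-r)^d\,m^{-d}\,\Prob(N'=m).
\]
Summing over $m$ yields $\E[(N')^{-d}]\le\{\eta(s)/(\ess-r)\}^d$. The claim follows, since $a^d+b^d\le(a+b)^d$ for $a,b\ge0$.

Finally, let $D\subseteq\{1,\dots,r-1\}$ be the set of the $d$ elements that are not the smallest in their block. Using $g_j\le b_j$ for $j\in D$, the partition contributes at most $\prod_{j\notin D}\eta(g_j)\prod_{j\in D}b_j\epsilon$. At most $\prod_{j\in D}j$ partitions have a given $D$, because each $j\in D$ has at most $j$ choices for the smallest element of its block. Summing over $D$ gives the result. $\square$

\subsection{Partial and/or noisy observations}

At time $t$, a trial $\xi$ consists of an ancestor $x$ and a path from $x$, drawn from a proposal $q_t(\cdot|x)$ and ending at $x_t=x_t(\xi)$. It has a weight $w_t(\xi)\ge0$ and a success $s_t(\xi)\in[0,1]$. The ancestor is drawn from $p_0$ if $t=1$. Otherwise it is the endpoint of one of the $N_{t-1}$ retained trials, chosen with probability proportional to weight. With $N_t$ given by \eqref{eqn.N}, the estimator is
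\[
\Phat=\prod_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}w_t(\xi_t^i).
\]
It is zero if all the retained weights vanish at some time. If $m_+=\infty$, we assume that $w_t=0$ wherever $s_t=0$, and give the value zero to a run that never ends.

We suppose that, for all $x$ and all $\varphi\ge0$,
\begin{equation}
\label{eqn.assume}
\E_{q_t(\cdot|x)}[w_t\varphi(x_t)]=Q_t\varphi(x)
\qquad\text{and}\qquad
c_t\,\E_{q_t(\cdot|x)}[s_t]\le Q_t1(x).
\end{equation}
The first condition says that the weights are correct. The second introduces a constant $c_t\in(0,\infty)$, a lower bound on the mean weight per unit of success. All of $q_t$, $w_t$, $s_t$ and $c_t$ may depend on $y_{1:t}$. In the \emph{standard case}, paths are simulated from the prior and success is measured as SGL recommend:
\[
w_t=f(y_t|x_t),\qquad c_t=\sup_xf(y_t|x),\qquad s_t=w_t/c_t.
\]

Set $k_{0,u}=P(y_{1:u})$, with $k_{0,0}=1$. For $1\le t\le u\le T$, let $k_{t,u}\in[0,\infty]$ be any function of $y_{1:u}$ such that
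\begin{equation}
\label{eqn.k}
w_t(\xi)\,h_{t,u}(x_t(\xi))\le c_t\,k_{t,u}\quad\text{for all }\xi.
\end{equation}
In the standard case the best choice is $k_{t,u}=\sup_xs_t(x)P(y_{t+1:u}|X_t=x)$. Given $r<\ess$, define
\begin{equation}
\label{eqn.Z}
a_{t,u}=\frac{k_{t,u}}{\ess-r}+\frac{k_{t,u-1}\,c_u}{m_+},\qquad
\cZ(j)=\sum_{n=0}^Tj^n\sum_{0=t_0<t_1<\dots<t_n\le T}\Big(\prod_{i=1}^na_{t_{i-1},t_i}\Big)k_{t_n,T}.
\end{equation}
The term with $n=0$ is $\cZ(0)=P(y_{1:T})$. Every other term cuts the data into segments and restarts the hidden process from the most favourable state after each cut. A cut either costs $1/(\ess-r)$, or replaces the likelihood of one observation with $c_u/m_+$.

\begin{theorem}
\label{thrm.moments}
For every data set with $P(y_{1:T})>0$, all $m_-\le m_+$ and every integer $r$ with $1\le r<\ess$,
\[
\E\big[\Phat^{\,r}\big]\le\prod_{j=0}^{r-1}\cZ(j),
\]
with equality when $r=1$.
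\end{theorem}

The proof is in Appendix \ref{app.moments}. For $r=1$ it uses neither $c_t$ nor the bound on $s_t$, provided that $N_t\ge1$, so Theorem 1 of SGL is recovered in full.

Expanding the moments of a particle filter over the coalescences of its ancestral lines is an idea of Del Moral et al.\ (2009) and C\'erou et al.\ (2011). Two features of Theorem \ref{thrm.moments} matter here. The price of a coalescence is proportional to the current success rate, which removes the factor $1/p_t$ from the threshold term. Also, one factor of the bound is exactly $P(y_{1:T})$, which will let us integrate over the data.

\section{Tuning}
\label{sec.tune}

From now on, $2\le r<\ess$. Corollary \ref{cor.fixed} and Theorem \ref{thrm.average} are proved in Appendix \ref{app.average}.

\subsection{Tuning for a given data set}

\begin{corollary}
\label{cor.fixed}
Let $R_t=\max_{t\le u\le T}k_{t,u}/P(y_{t+1:u}|y_{1:t})$, where the denominator is $1$ if $u=t$. Then
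\[
\cM_r\le\prod_{j=1}^{r-1}\prod_{t=1}^T\Big[1+jR_t\Big(\frac1{\ess-r}+\frac{c_t}{m_+p_t}\Big)\Big].
\]
\end{corollary}

The ratios $R_t$ are close relatives of the quantities $B_{t,T}$ of Lindsten et al.\ (2015). In the standard case, $R_t=1$ for full, exact observations. More generally, suppose that $p(\cdot|x)\le R\,p(\cdot|\tilde x)$ whenever $f(y_t|x)f(y_t|\tilde x)>0$. Averaging $\tilde x$ over the filtering distribution shows that $R_t\le R$. With $m_+=\infty$ this gives $\Vrel\le\exp\{RT/(\ess-2)\}-1$, however small the $p_t$ are.

\subsection{Tuning without mixing}

Without mixing, $R_t$ can be arbitrarily large. We therefore integrate $\cZ$ over the data, one segment at a time.

To allow for unbounded observations, choose sets $A_t=A_t(y_{1:t-1})$ of plausible values for $y_t$. Let $\cA_u=\{y_{1:u}:y_t\in A_t\text{ for all }t\le u\}$ and $\cA=\cA_T$. Unless stated otherwise, each $A_t$ is the whole observation space. Suppose that there are constants $K_t$ and $L_t$ such that, for all $1\le t\le u\le T$ and all values of the earlier observations,
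\begin{equation}
\label{eqn.KL}
\int1_{\cA_u}\,k_{t,u}\,\md y_{t+1:u}\le K_t
\qquad\text{and}\qquad
\int_{A_t}c_t\,\md y_t\le L_t.
\end{equation}
For $u=t$, the first condition reads $k_{t,t}\le K_t$ on $\cA_t$. The second is not needed if $m_+=\infty$.

In the standard case both integrals are Shtarkov sums (Shtarkov, 1987; see also Issa et al., 2020). Informally, $K_t$ counts the states that fit $y_t$ and that later data could tell apart, and $L_t$ counts the distinguishable values of $y_t$. Put
\[
\lambda_t=K_t\Big(\frac1{\ess-r}+\frac{L_t}{m_+}\Big),\qquad\Lambda=\sum_{t=1}^T\lambda_t.
\]

\begin{theorem}
\label{thrm.average}
Assume \eqref{eqn.assume} and \eqref{eqn.KL}.
\begin{enumerate}
\item[(a)] For data from the model,
\[
\Big(\E_Y\big[1_{\cA}\,\cM_r(Y)^{1/(r-1)}\big]\Big)^{r-1}
\le\prod_{j=1}^{r-1}\prod_{t=1}^T(1+j\lambda_t)\le\exp\Big\{\binom r2\Lambda\Big\}.
\]
For $r=2$, moreover, $\E_Y[1_{\cA}\Vrel(Y)]\le\prod_{t=1}^T(1+\lambda_t)-1$.
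\item[(b)] Let $Y$ have any density $P_*$, and let $\delta\in(0,1)$. Outside an event of probability at most $\delta$, whenever $Y\in\cA$ and $P(Y)>0$,
\[
\cM_r(Y)\le\exp\Big\{\binom r2\Lambda\Big\}\Big\{\frac{P_*(Y)}{\delta\,P(Y)}\Big\}^{r-1}.
\]
\end{enumerate}
\end{theorem}

The quantity $\exp\{\binom r2\Lambda\}$ is the $r$th moment of a lognormal variable with mean one and log-variance $\Lambda$. Lognormal noise is the limit found by B\'erard et al.\ (2014) for stable models with a fixed number of particles. Here it provides a bound for all finite $T$ and $\ess$, with no stability assumption.

Part (b) addresses poor parameter values and mis-specified models. For $r=2$ it reads
\[
\log(1+\Vrel)\le\Lambda+\log(1/\delta)+\{\log P_*(Y)-\log P(Y)\}.
\]
Thus the bound on the noise grows only by the amount by which the log-likelihood falls short of that of the true data-generating law.

Part (a) also applies directly to PMMH. Suppose that \eqref{eqn.KL} holds on the whole observation space with the same constants for every parameter $\theta$, and that $\theta$ is drawn from its prior. By Fubini's theorem, the \emph{posterior} expectation of $\Vrel(\theta,Y)$ has prior predictive mean at most $e^\Lambda-1$.

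\subsection{Tuning for partial, exact observations}

Consider the standard case with $Y_t$ a function of $X_t$, so that weights and successes are indicators and $c_t=1$. Suppose that no observation is compatible with more than $K$ states. In \eqref{eqn.k} we may take $k_{t,t}=1$ and, for $u>t$, $k_{t,u}=\sum_xh_{t,u}(x)$, the sum being over the states compatible with $y_t$. Each summand is a probability mass function in $y_{t+1:u}$, so
\begin{equation}
\label{eqn.Kexact}
K_t=K\quad(t<T),\qquad K_T=1.
\end{equation}
With $m_+=\infty$, the choice $\ess=2+KT$ therefore gives $\E_Y[\Vrel]\le e-1$, \emph{whatever the transition probabilities}. For $K=1$ this is the rule $\ess=2+T$ of SGL.

In the next two results, $\ess$ is an integer, $m_-=0$ and $m_+=\infty$. They are proved in Appendix \ref{app.sharp}. The first bounds the ratio left open in \eqref{eqn.SGL}.

\begin{proposition}
\label{prop.ratio}
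In this setting, with $\ess\ge3$,
\[
\E_Y\bigg[\frac{\E\big[\prod_{t=1}^T\Pbar_t^2\big]}{P(Y)^2}\bigg]\le\Big(1+\frac{K-1}{\ess-1}\Big)^{T-1}.
\]
\end{proposition}

\begin{theorem}
\label{thrm.sharp}
Let the suprema below be over all finite-state models with exact, partial observations, each compatible with at most $K$ states.
\begin{enumerate}
\item[(a)] For all $K\ge1$, $T\ge1$ and $\ess\ge3$,
\[
\sup\E_Y[1+\Vrel]=\Big(1+\frac1{\ess-2}\Big)\Big(1+\frac K{\ess-2}\Big)^{T-1}.
\]
\item[(b)] For $2\le r<\ess$,
\[
\Big\{1+\binom r2\frac K{\ess-r}\Big\}^{T-1}
\le\sup\Big(\E_Y\big[\cM_r^{1/(r-1)}\big]\Big)^{r-1}
\le\prod_{j=1}^{r-1}\Big(1+\frac{jK}{\ess-r}\Big)^T.
\]
If $K$ and $r$ are fixed, $T\to\infty$ and $KT/\ess\to\sigma^2$, both sides converge to $\exp\{\binom r2\sigma^2\}$. For $r\ge\ess$, the supremum is infinite.
\item[(c)] If $K=T=2$, $2\le r<\ess$ and $\alpha>1/(r-1)$, then $\sup\E_Y[\cM_r^\alpha]=\infty$.
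\end{enumerate}
\end{theorem}

So the constant, the range of $r$ and the power $1/(r-1)$ in Theorem \ref{thrm.average} cannot be improved in general. Part (c) also shows that no bound depending only on $K$, $T$ and $\ess$ can hold for every data set.

\subsection{Choice of $m_+$}

None of the upper bounds involves $m_-$. In Corollary \ref{cor.fixed}, the cap contributes no more to the total noise than the threshold does once
\[
m_+\ge(\ess-2)\,\frac{\sum_tR_tc_t/p_t}{\sum_tR_t}.
\]
This involves an average of the $c_t/p_t$, not their maximum. If $K_t\le K$ and $L_t\le L$, Theorem \ref{thrm.average} gives a rule that needs no estimate of any $p_t$:
\[
\ess=2+2KT,\quad m_+\ge2KLT\qquad\Longrightarrow\qquad\E_Y[1_{\cA}\Vrel]\le e-1.
\]
A term of size $L/m_+$ is unavoidable. Take full, exact observations that are independent and uniform on $L$ values, so that $K=1$, and let $\ess>m_+$. Each interval then returns a binomial proportion, and $1+\Vrel=\{1+(L-1)/m_+\}^T$. The bound of Theorem \ref{thrm.average} tends to $(1+L/m_+)^T$ as $\ess\to\infty$.

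\section{Examples with noisy observations}
\label{sec.examples}

Consider the standard case with a transition density $p(x'|x)$, and suppose that
\[
s_t(x)\,p(x'|x)\le\kappa_t(x')\quad\text{for all }x,x'.
\]
Then \eqref{eqn.k} holds with $k_{t,t}=\int\kappa_t(x')\,\md x'$ and, for $u>t$,
\[
k_{t,u}=\int\kappa_t(x')\,P(y_{t+1:u}|X_{t+1}=x')\,\md x'.
\]
Hence any upper bound on $\int\kappa_t(x')\,\md x'$ that is uniform in $y_t$ can serve as $K_t$.

\subsection{Transition densities bounded above}

If $p(x'|x)\le K\mu(x')$ for some probability density $\mu$, then $K_t=K$ is admissible for any observation density with $\sup_xf(y|x)<\infty$. This is only the upper half of the usual strong mixing condition, and the chain may be reducible or periodic. In particular, it holds for every chain with $K$ states.

\subsection{Non-linear Gaussian models}

In $\mathbb{R}^d$, let
\[
X_t=b(X_{t-1})+\sigma_x\varepsilon_t,\qquad Y_t=X_t+\sigma_y\varepsilon'_t,
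\]
where the noises are independent standard Gaussians and $b$ is $\ell$-Lipschitz. We allow any $\ell$, so the process may be transient or explosive. Here $s_t(x)=\exp\{-|x-y_t|^2/(2\sigma_y^2)\}$. The triangle and Cauchy--Schwarz inequalities give
\[
|x'-b(y_t)|^2\le(\sigma_x^2+\ell^2\sigma_y^2)\Big\{\frac{|x'-b(x)|^2}{\sigma_x^2}+\frac{|x-y_t|^2}{\sigma_y^2}\Big\}.
\]
We may therefore take $\kappa_t(x')=(2\pi\sigma_x^2)^{-d/2}\exp[-|x'-b(y_t)|^2/\{2(\sigma_x^2+\ell^2\sigma_y^2)\}]$, whose integral is
\[
K=\big(1+\ell^2\sigma_y^2/\sigma_x^2\big)^{d/2}.
\]
Since $K\to1$ as $\sigma_y\to0$, the rule $\ess\approx T$ remains valid for precise observations. SGL observed this empirically in a different noisy model (their Section 4.4).

For a finite cap, let $X_0=x_0$ be known, put $y_0=x_0$ and $\varepsilon_0'=0$, and let $A_t$ be the ball about $b(y_{t-1})$ of radius
\[
(\sigma_x+\sigma_y+\ell\sigma_y)\big\{\sqrt d+\sqrt{2\log(2T/\delta)}\big\}.
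\]
We have $|Y_t-b(Y_{t-1})|\le\ell\sigma_y|\varepsilon'_{t-1}|+\sigma_x|\varepsilon_t|+\sigma_y|\varepsilon'_t|$. The Gaussian tail bound $\Prob(|\varepsilon|>\sqrt d+\sqrt{2z})\le e^{-z}$, applied to the $2T$ noises, gives $\Prob(Y\notin\cA)\le\delta$. Also, $L_t$ is $(2\pi\sigma_y^2)^{-d/2}$ times the volume of the ball. For fixed $\delta$, the choices $\ess=O(T)$ and $m_+=O\{T(\log T)^{d/2}\}$ thus keep $\E_Y[1_{\cA}\Vrel]$ bounded.

\section{Discussion}
\label{sec.discussion}

We have shown that the unbiasedness of the Frankenfilter is the first case of a product inequality for its moments. On average over the data, those moments are controlled by the number of hidden states that can be distinguished, however slowly the model forgets them.

The results have limits. For $r\ge2$ they require bounded weights, which excludes some bridge proposals. The constant $K$ can grow exponentially with the hidden dimension, and Theorem \ref{thrm.sharp} shows that in the worst case the threshold must grow with it. For a particular model, $KT$ may be conservative. When the hidden component is an unbounded count, as in the Lotka--Volterra model with only prey observed, condition \eqref{eqn.KL} needs a separate check, which we have not carried out. Finally, moment bounds do not give the central limit theorem that SGL leave for future work.

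\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amrein, M. and K\"unsch, H. R. (2011). A variant of importance splitting for rare event estimation: fixed number of successes. \emph{ACM Trans. Model. Comput. Simul.}, 21(2).
\item Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24(2).
\item B\'erard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19.
\item C\'erou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47(3).
\item Del Moral, P., Jasra, A., Lee, A., Yau, C. and Zhang, X. (2015). The alive particle filter and its use in particle Markov chain Monte Carlo. \emph{Stoch. Anal. Appl.}, 33(6). The variance bound is Proposition 3.2 of arXiv:1304.0151.
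\item Del Moral, P., Patras, F. and Rubenthaler, S. (2009). Tree based functional expansions for Feynman--Kac particle models. \emph{Ann. Appl. Probab.}, 19(2).
\item Finke, A., Johansen, A. M., Lee, A. and Murray, L. M. (2026). Resampling in conditional SMC algorithms. arXiv:2606.25603.
\item Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
\item Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory}, 66(3).
\item Kudlicka, J., Murray, L. M., Sch\"on, T. B. and Lindsten, F. (2020). Particle filter with rejection control and unbiased estimator of the marginal likelihood. In \emph{ICASSP 2020}.
\item Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, 42(3).
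\item Pathak, P. K. (1976). Unbiased estimation in fixed cost sequential sampling schemes. \emph{Ann. Statist.}, 4(5).
\item Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms. arXiv:2411.10785.
\item Sherlock, C., Golightly, A. and Lee, A. (2026). Robust, partially alive particle Metropolis--Hastings via the Frankenfilter. arXiv:2601.23173.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Problems Inform. Transmission}, 23(3).
\item Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23(6).
\end{list}

\appendix

\section{Proof of Theorem \ref{thrm.moments}}
\label{app.moments}

Let $\cF_t$ be generated by the trials up to time $t$. Define random measures by $\ghat_0=p_0$ and
\[
\ghat_t(\varphi)=\frac{\ghat_{t-1}(1)}{N_t}\sum_{i=1}^{N_t}w_t(\xi_t^i)\,\varphi(x_t(\xi_t^i)),
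\]
with $\ghat_t=0$ once the run has been given the value zero. Then $\Phat=\ghat_T(1)$, and time-$t$ ancestors are drawn from $\ghat_{t-1}/\ghat_{t-1}(1)$.

Given $\cF_{t-1}$, on $\{\ghat_{t-1}(1)>0\}$, the time-$t$ trials are independent with a common law $\eta$. Let $\epsilon$ be as in Proposition \ref{prop.one}. By \eqref{eqn.assume},
\begin{equation}
\label{eqn.homog}
\ghat_{t-1}(1)\,\eta(w_t\varphi(x_t))=\ghat_{t-1}(Q_t\varphi),\qquad
\ghat_{t-1}(1)\,\epsilon\le\ghat_{t-1}(U_t),
\end{equation}
where
\[
U_t:=\frac{h_{t-1,t}}{c_t(\ess-r)}+\frac1{m_+}.
\]
If $\ghat_{t-1}(1)=0$, or if $m_+=\infty$ and $\eta(s_t)=0$, then $\ghat_t=0$ and $\ghat_{t-1}(Q_t1)=0$. The conditional statements below are trivial in these cases.

\textbf{First moment}. Proposition \ref{prop.one} and \eqref{eqn.homog} give $\E[\ghat_t(h_{t,T})|\cF_{t-1}]=\ghat_{t-1}(h_{t-1,T})$. Hence $\E[\Phat]=p_0(h_{0,T})=P(y_{1:T})$.

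\textbf{Higher moments}. For $j=0,\dots,r-1$ and $t=T,\dots,0$, define the numbers
\[
z_t^j=k_{t,T}+j\sum_{u=t+1}^Ta_{t,u}z_u^j.
\]
Unrolling the recursion shows that $z_0^j=\cZ(j)$. Since $a_{0,t}\ge P(y_{1:t})/(\ess-r)>0$, an infinite $z_t^j$ with $j\ge1$ would make $\cZ(j)$ infinite. We may therefore assume that all the $z_t^j$ are finite. Define the functions
\[
\beta_t^j=h_{t,T}+j\sum_{u=t+1}^Tz_u^j\Big(\frac{h_{t,u}}{\ess-r}+\frac{c_u\,h_{t,u-1}}{m_+}\Big).
\]
They have three properties.
\begin{enumerate}
\item[(i)] $\beta_T^j=1$ and $p_0(\beta_0^j)=z_0^j$, because $p_0(h_{0,u})=k_{0,u}$.
\item[(ii)] $w_t\,\beta_t^j(x_t)\le c_tz_t^j$ for $t\ge1$, by applying \eqref{eqn.k} to each term.
\item[(iii)] $\beta_{t-1}^j=Q_t\beta_t^j+j\,c_tz_t^j\,U_t$. The last term is the summand $u=t$, and for the others we use $h_{t-1,v}=Q_th_{t,v}$ for $v\ge t$.
\end{enumerate}
Apply Proposition \ref{prop.one}, conditionally on $\cF_{t-1}$, with $g_j=w_t\beta_t^j(x_t)$ and $b_j=c_tz_t^j$, as (ii) permits. Multiplying by $\ghat_{t-1}(1)^r$ and using \eqref{eqn.homog} and then (iii),
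\[
\E\Big[\prod_{j=0}^{r-1}\ghat_t(\beta_t^j)\,\Big|\,\cF_{t-1}\Big]
\le\prod_{j=0}^{r-1}\big\{\ghat_{t-1}(Q_t\beta_t^j)+j\,c_tz_t^j\,\ghat_{t-1}(U_t)\big\}
=\prod_{j=0}^{r-1}\ghat_{t-1}(\beta_{t-1}^j).
\]
So the product is a supermartingale. By (i), it starts at $\prod_j\cZ(j)$ and ends at $\Phat^{\,r}$. $\square$

\section{Proofs of Corollary \ref{cor.fixed} and Theorem \ref{thrm.average}}
\label{app.average}

\subsection{Proof of Corollary \ref{cor.fixed}}

Put $R_0=1$ and $e_u=1/(\ess-r)+c_u/(m_+p_u)$. By definition, $k_{t,u}\le R_t\,p_{t+1}\cdots p_u$, so $a_{t,u}\le R_t\,e_u\,p_{t+1}\cdots p_u$. The term of \eqref{eqn.Z} indexed by $t_1<\dots<t_n$ is therefore at most $P(y_{1:T})\prod_{i=1}^njR_{t_i}e_{t_i}$. Summing over all subsets of $\{1,\dots,T\}$ gives
\[
\cZ(j)\le P(y_{1:T})\prod_{t=1}^T(1+jR_te_t).
\]
Now apply Theorem \ref{thrm.moments}. $\square$

\subsection{Proof of Theorem \ref{thrm.average}}

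Put $K_0=1$, so that the first bound in \eqref{eqn.KL} also holds for $t=0$. For $0\le t<u\le T$,
\[
\int1_{\cA_u}\,a_{t,u}\,\md y_{t+1:u}\le K_t\Big(\frac1{\ess-r}+\frac{L_u}{m_+}\Big).
\]
For the second part of $a_{t,u}$, we have integrated $c_u$ over $y_u$ first, using the fact that $k_{t,u-1}$ does not depend on $y_u$.

Now take the term of \eqref{eqn.Z} indexed by $t_1<\dots<t_n$. Its factor $a_{t_{i-1},t_i}$ depends only on $y_{1:t_i}$. We may thus integrate over $\cA$ from right to left: first over $y_{t_n+1:T}$, which gives at most $K_{t_n}$, then over $y_{t_{n-1}+1:t_n}$, and so on. The result is at most $\prod_{i=1}^nj\lambda_{t_i}$. Summing over all subsets, and separately over the non-empty ones, gives
\begin{equation}
\label{eqn.mass}
\int_{\cA}\cZ(j)\,\md y\le\prod_{t=1}^T(1+j\lambda_t),\qquad
\int_{\cA}\{\cZ(j)-P(y)\}\,\md y\le\prod_{t=1}^T(1+j\lambda_t)-1.
\end{equation}

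Let $G(y)=\prod_{j=1}^{r-1}\cZ(j)^{1/(r-1)}$. Since $\cZ(0)=P(y)$, Theorem \ref{thrm.moments} says that
\begin{equation}
\label{eqn.G}
P(y)\,\cM_r(y)^{1/(r-1)}\le G(y).
\end{equation}
By H\"older's inequality and \eqref{eqn.mass},
\[
\int_{\cA}G\,\md y\le\prod_{j=1}^{r-1}\prod_{t=1}^T(1+j\lambda_t)^{1/(r-1)}\le e^{r\Lambda/2}.
\]
Integrating \eqref{eqn.G} proves the first statement of (a). For $r=2$ we have $P\,\Vrel\le\cZ(1)-P$, so the second statement follows from the second bound in \eqref{eqn.mass}.

For (b), the variable $1_{\cA}G(Y)/P_*(Y)$ has mean at most $e^{r\Lambda/2}$ under $P_*$. By Markov's inequality it exceeds $e^{r\Lambda/2}/\delta$ with probability at most $\delta$. Substituting into \eqref{eqn.G} and raising to the power $r-1$ completes the proof. $\square$

\section{Proofs of Proposition \ref{prop.ratio} and Theorem \ref{thrm.sharp}}
\label{app.sharp}

Throughout, $n=\ess-1$ is the number of successes retained in each interval.

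\subsection{Proof of Proposition \ref{prop.ratio}}

Let $\Gamma_0=p_0$, and let $\Gamma_t$ be $\prod_{u\le t}\Pbar_u$ times the empirical distribution of the $n$ states retained at time $t$, or zero if some $\Pbar_u$ with $u\le t$ vanishes. Then $\Gamma_t(1)=\Gamma_{t-1}(Q_t1)$. Given $\cF_{t-1}$, the retained states are independent with law proportional to $\Gamma_{t-1}Q_t$. Hence
\[
\E[\Gamma_t(\varphi)\Gamma_t(\psi)|\cF_{t-1}]
=\frac{\ess-2}{\ess-1}\Big\{\Gamma_{t-1}(Q_t\varphi)\,\Gamma_{t-1}(Q_t\psi)+\frac{\Gamma_{t-1}(Q_t1)\,\Gamma_{t-1}(Q_t(\varphi\psi))}{\ess-2}\Big\}.
\]
Take $\varphi=\beta_t^0$ and $\psi=\beta_t^1$ from Appendix \ref{app.moments}, with $r=2$. By (ii), $\psi\le z_t^1$ on the states compatible with $y_t$. By (iii), the expression in braces is then at most $\Gamma_{t-1}(\beta_{t-1}^0)\,\Gamma_{t-1}(\beta_{t-1}^1)$. Iterating,
\[
\E\Big[\prod_{t=1}^T\Pbar_t^2\Big]\le\Big(\frac{\ess-2}{\ess-1}\Big)^TP(y)\,\cZ(1).
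\]
Divide by $P(y)$ and integrate, using \eqref{eqn.mass} and \eqref{eqn.Kexact}. The resulting bound is $\prod_t(\ess-2+K_t)/(\ess-1)$, as required. $\square$

\subsection{Proof of Theorem \ref{thrm.sharp}}

The upper bounds in (a) and (b) follow from Theorem \ref{thrm.average} and \eqref{eqn.Kexact}.

\textbf{Lower bounds in (a) and (b)}. Let $H_0=1$. For $t\ge1$, let $H_t$ be uniform on $\{1,\dots,K\}$ and $J_t$ be uniform on $\{1,\dots,D\}$, all independent. Put
\[
X_t=(H_{t-1},J_t,H_t),\qquad Y_t=(H_{t-1},J_t),
\]
with $X_0=(1,1,1)$. Each observation is compatible with $K$ states, and every possible data set has probability $D^{-T}K^{-(T-1)}$. Fix one such data set.

The $n$ successes retained at time $t$ carry independent uniform labels $H_t$, which are independent of the number of trials and of the past. For $1\le t<T$, let $B_t$ be the number of these labels that equal the value recorded in $y_{t+1}$, and put $B_0=n$. We may take $B_1,\dots,B_{T-1}$ to be independent $\mathsf{Bin}(n,1/K)$ variables. If one of them is zero then $\Phat=0$. Otherwise, given the $B_t$,
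\[
\Phat=\prod_{t=1}^T\frac n{\tau_t-1},
\]
where the $\tau_t$ are independent and $\tau_t$ is the number of trials needed for $\ess$ successes of probability $B_{t-1}/(nD)$. The law of $\Phat/P$ is thus the same for every possible data set.

As $D\to\infty$, $\tau_tB_{t-1}/(nD)$ converges in distribution to a $\mathsf{Gamma}(\ess,1)$ variable, $G_t$. So
\[
\frac{\Phat}{P(y)}\ \Longrightarrow\ \prod_{t=1}^T\frac n{G_t}\ \prod_{t=1}^{T-1}\frac{KB_t}n,
\]
with all factors independent. Now $\E[G_t^{-r}]=1/(n)_r$ for $r<\ess$, and is infinite for $r\ge\ess$. By Fatou's lemma, $\cM_r\to\infty$ if $r\ge\ess$, while for $r<\ess$,
\[
\liminf_{D\to\infty}\cM_r\ge\frac{n^r}{(n)_r}\Big\{\frac{K^r\,\E[B^r]}{(n)_r}\Big\}^{T-1},\qquad B\sim\mathsf{Bin}(n,1/K).
\]
Write $B$ as a sum of $n$ indicators, expand $B^r$, and keep the terms with $r$ or $r-1$ distinct indices. This gives
\[
\E[B^r]\ge\frac{(n)_r}{K^r}+\binom r2\frac{(n)_{r-1}}{K^{r-1}},
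\qquad\text{so}\qquad
\frac{K^r\,\E[B^r]}{(n)_r}\ge1+\binom r2\frac K{\ess-r}.
\]
Since $n^r/(n)_r\ge1$, the lower bound in (b) follows, and the common limit in (b) follows by taking logarithms. For $r=2$ we have $n^2/(n)_2=1+1/(\ess-2)$, which gives (a).

\textbf{Part (c)}. Take the same model with $K=T=2$ and $D=1$, but let $\Prob(H_t=2)=\delta$. The data set that records $H_1=2$ has probability $\delta$. Every trial at time $1$ succeeds, so the first factor of $\Phat$ is $1$. Given $B_1\sim\mathsf{Bin}(n,\delta)$, the second factor has mean $B_1/n$. By Jensen's inequality and $B_1^r\ge B_1$, for this data set
\[
\cM_r\ge\frac{\E[B_1^r]}{(n\delta)^r}\ge(n\delta)^{1-r}.
\]
Therefore $\E_Y[\cM_r^\alpha]\ge\delta\,(n\delta)^{-\alpha(r-1)}$, which diverges as $\delta\downarrow0$ when $\alpha>1/(r-1)$. $\square$

\end{document}
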